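# The de Almeida–Thouless Line and Aging in the Mean-Field Dynamics of Self-Attention with Random Output Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers generate text by feeding their own samples back into attention. A dynamical mean-field theory of this loop is available for a few encoded features, and its phases have been explored numerically for selected weights. Here we determine a phase diagram near saturation, where the number of features is proportional to the width. We study one attention layer with sampled 1-bit tokens, random 1-bit output weights independent of the other weights, a value matrix of bounded normalized norm, and any attention rule with bounded scores. The width tends to infinity first. We prove that, in the limit of long contexts, the next-token distribution settles if and only if the de Almeida–Thouless condition of the Sherrington–Kirkpatrick spin glass holds. This boundary does not depend on the attention rule. Without a bias, the critical temperature is 1. Below it the text is ordered and chaotic, and it ages if the context is unbounded. In this phase we also find how long memory lasts for dot-product scores. With a window of $L$ tokens, two continuations of a text that fills the window stay aligned for order $L\log L$ tokens and then become orthogonal. With an unbounded context and a common text of $n$ tokens, the horizon is $n^{1+\Theta(1)}$.

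## 1 Introduction

A transformer [1] that generates text is a stochastic dynamical system, with the sampling temperature as a control parameter. One would like to know at which temperatures its output settles into a stable regime, what happens when it does not, and how long the past continues to shape the text.

For Hopfield networks, the phase diagram near saturation was obtained from the mean-field theory of spin glasses [2, 3, 4]. Attention is closely related to these networks [5]. Poc-López and Aguilera [6] used this relation to derive mean-field equations for a self-attention layer coupled to a softmax output. Simulating three features and four context tokens, they found chaotic regimes and correlations that outlast the context window. They proposed two further goals: phase diagrams for general configurations, and a nonequilibrium counterpart of spin glass theory near saturation.

Later work has addressed parts of this picture. Blumer et al. [7] prove that the cache distribution of each fixed transformer in a broad class converges above some temperature, and they construct a transformer for which convergence fails. Their threshold is a sufficient condition, obtained by contraction. Chaos has been observed numerically in particle models of attention [8] and in language models with continuous feedback [9]. Large-width theories describe a forward pass through one layer [10] or many layers [11]. None of these results locates the transition for sampled generation or describes the phase beyond it.

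Classical results point in two directions. Kinetic Ising models with fully asymmetric random couplings have no spin glass phase [12, 13]. Noiseless random rate networks, on the other hand, become chaotic at a critical gain [14], and Cessac noted that the boundary has the form of the de Almeida–Thouless line [15].

Here we show that a long context turns the first kind of system into the second, and we prove what follows from this. For one layer with random output weights and bounded attention scores, at infinite width, we obtain the exact boundary at every temperature and bias. At zero bias we prove that the low-temperature phase is ordered and chaotic, and that it ages when the context is unbounded. For dot-product scores we also determine the order of its memory horizon. The main difficulty is that attention weights can vary with position and content, so no stationary ansatz or autonomous differential equation is available. Our estimates hold for all weights produced by bounded scores.

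Section 2 defines the model and Section 3 gives its mean-field equations. Section 4 states the phase diagram and the results on memory. All proofs are in the appendices.

## 2 Asymmetric Hopfield networks and attention near saturation

Tokens are vectors $x_t\in\{\pm1\}^N$, and $M$ features are encoded in matrices $W^v,W^o\in\{\pm1\}^{N\times M}$. The context length is $L\in\{1,2,\dots,\infty\}$. At time $t$ the window holds the last $\ell_t=\min(t,L)$ tokens. Given scores $S_{t,s}$, the attention weights are

$$p_{t,s}=\frac{e^{S_{t,s}}}{\sum_{t-\ell_t<j\le t}e^{S_{t,j}}}\qquad(t-\ell_t<s\le t),$$

and $p_{t,s}=0$ otherwise.

### 2.1 Attention-output layer

Following [6], a softmax over $\{\pm1\}^N$ is applied directly to the attention output:

$$v_s=\frac{(W^v)^\top x_s}{\sqrt{NM}},\qquad A_t=\frac{H}{\sqrt M}\mathbf 1+\sum_s p_{t,s}v_s,\qquad m_{i,t+1}=\tanh(\beta\,W^o_i\cdot A_t).\tag{1}$$

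Given the weights and the past, the spins $x_{i,t+1}$ are independent with means $m_{i,t+1}$. Here $W_i^o$ is the $i$-th row of $W^o$, $\beta=1/T$ is the inverse temperature, and $H\ge0$ is a constant bias. The first token is uniform and independent of the weights, and we set $m_1=0$. For $L=1$ this is a kinetic Hopfield network with asymmetric couplings.

We make three assumptions.

* **(A1)** $M/N\to\alpha\in(0,\infty)$, and the entries of $W^o$ are independent uniform signs.
* **(A2)** $W^v$ is deterministic, with operator norm $O(\sqrt N)$.
* **(A3)** Each $S_{t,s}$ is a deterministic function of $x_1,\dots,x_t$, and $|S_{t,s}|\le B$ for a constant $B$ independent of $N,L,t,s$.

Random value, query and key weights that are independent of $W^o$ are covered by conditioning on them. The inverse temperature of [6] is $\beta/\sqrt\alpha$ in our normalization.

We speak of *dot-product scores* when

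$$S_{t,s}=\frac1N x_t^\top\Theta_{t,s}x_s+e_{t,s},\qquad\|\Theta_{t,s}\|+|e_{t,s}|\le B,\tag{2}$$

with deterministic $\Theta_{t,s}$ and $e_{t,s}$. The scores in the mean-field equations of [6] have $\Theta=\gamma W^q(W^k)^\top/N$, which is bounded when $W^q,W^k$ have norm $O(\sqrt N)$. Rotary encodings and bounded positional biases also fit Eq. (2). Assumption (A3) further allows any score that has been clipped. Unlike in [6], positional information enters only the scores.

With $\kappa=e^{-2B}$, the weights satisfy

$$\frac{\kappa}{\ell_t}\le p_{t,s}\le\frac1{\kappa\ell_t}\quad\text{inside the window},\qquad\sum_sp_{t,s}=1.\tag{3}$$

We call any array that is supported on the windows and satisfies Eq. (3) *admissible*.

## 3 Dynamical mean-field theory with extensively many 1-bit features

Near saturation the order parameters are overlaps between tokens. Given an array $p$, set $C_{t,t}=1$, $q_1=0$, and $C_{1,t}=C_{t,1}=0$ for $t>1$. Define recursively

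$$\begin{aligned}\Gamma_{t,s}&=H^2+\sum_{j,k}p_{t,j}\,p_{s,k}\,C_{j,k},\\ C_{t+1,s+1}&=\mathbb E[\tanh(\beta h_t)\tanh(\beta h_s)]\quad(t\ne s),\qquad q_{t+1}=\mathbb E\tanh^2(\beta h_t),\end{aligned}\tag{4}$$

where $(h_t)$ is a centered Gaussian process with covariance $\Gamma$.

To measure memory we use *two continuations*. These are runs $x,x'$ of the same network that share their first $n$ tokens and are sampled independently afterwards. Eq. (4) extends to the tokens of both runs, with each token attending to its own run. We write $O_t$ for the resulting overlap between $x_t$ and $x'_t$.

The natural clock of the dynamics is

$$u_t=\sum_{s=1}^t\frac1{\ell_s},\qquad u_0=0.$$

It grows like $\log t$ until the window is full, and then by one unit per $L$ tokens. Throughout, $c$ and $K$ denote positive constants that depend only on $\beta,H,B$, and also on $\alpha$ in Theorem 1(c). They may change from line to line.

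**Theorem 1.** *Assume (A1)–(A3), and evaluate Eq. (4) at the attention weights realized by the network.*

*(a) For fixed $t,s$, the following differences tend to zero in probability as $N\to\infty$:*

$$\frac{x_t\cdot x_s}N-C_{t,s},\qquad\frac{|m_t|^2}N-q_t,\qquad\frac{m_t\cdot m_s}N-C_{t,s}\ \ (t\neq s),\qquad\frac{x_t\cdot x'_t}N-O_t.$$

*(b) For dot-product scores, $S_{t,s}-N^{-1}(\operatorname{tr}\Theta_{t,s})C_{t,s}-e_{t,s}\to0$ in probability. The equations then close, and the weights are asymptotically deterministic and equal in the two continuations.*

*(c) Suppose instead that $W^v$ and $W^o$ have independent standard Gaussian entries. With probability at least $1-K/N$, all the differences in (a) up to time $t$ are at most $Ke^{Ku_t}\sqrt{t\log N/N}$ in absolute value.*

Admissible arrays form a compact set in the product topology. Every subsequential limit in law of the overlaps therefore solves Eq. (4) for a possibly random admissible array. The theorems below hold for every admissible array, so they apply to all these limits.

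For Gaussian weights, part (c) shows that the theory holds for $N^c$ tokens when $L=\infty$. It also holds for $O(L\log L)$ tokens when $N$ is a sufficiently large power of $L$.

## 4 Results

### 4.1 The nonequilibrium phase transition

Let $z$ be a standard Gaussian and $\Phi(R)=\mathbb E\tanh^2(\beta z\sqrt R)$. Let $q_*$ be the largest solution in $[0,1]$ of the first equation below, and define $\Lambda$ by the second:

$$q=\Phi(H^2+q),\qquad\Lambda=\beta^2\,\mathbb E\operatorname{sech}^4\!\big(\beta z\sqrt{H^2+q_*}\big).\tag{5}$$

The first is the replica-symmetric equation of the Sherrington–Kirkpatrick model in a Gaussian field of variance $H^2$. The condition $\Lambda=1$ is its de Almeida–Thouless line.

**Theorem 2.** *Fix $\beta>0$, $H\ge0$ and $B$. The following holds for all admissible weights.*

*(a) If $\Lambda\le1$, every limit point of $q_t$, of $O_t$, and of $C_{t,s}$ with $t\ne s$, as $t,s\to\infty$, lies within $\varepsilon_L$ of $q_*$. Here $\varepsilon_L$ does not depend on the weights, $\varepsilon_L\to0$ as $L\to\infty$, and $\varepsilon_\infty=0$.*

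*(b) If $\Lambda>1$, then for all $L\ge K$, including $L=\infty$,*

$$\limsup_{t,s\to\infty,\ t\ne s}\,(q_t+q_s-2C_{t,s})\ge c.$$

*For $H=0$, the condition $\Lambda\le1$ is equivalent to $T\ge1$, and then $q_*=0$.*

The quantity in (b) is the limit of $|m_t-m_s|^2/N$, and $m_t$ determines the next-token distribution. With an unbounded context, this distribution therefore converges, in mean square per spin, exactly when $\Lambda\le1$. No choice of queries and keys with bounded scores moves the boundary. In the units of [6], the critical temperature at zero bias is $\sqrt\alpha$.

A heuristic explains why a transition appears. For $L=1$ and $H=0$, Eq. (4) gives $C_{t,s}=0$ for all $t\neq s$ at every temperature. A long context averages the sampling noise down to a variance of order $1/\ell_t$. With uniform attention, $H=0$ and $L=\infty$, we have $A_{t+1}-A_t=(v_{t+1}-A_t)/(t+1)$. This is a noisy Euler scheme in the time $\log t$, as in [7], for a rate network of the type studied in [14]. Theorem 2 shows that the threshold persists when there is no such reduction.

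### 4.2 Aging and memory beyond the context window

We now describe the low-temperature phase at zero bias.

**Theorem 3.** *Let $H=0$ and $T<1$. The following holds for every $L$ and all admissible weights.*

*(a) $q_t\ge c$ for all $t\ge2$, and $C_{t,s}\ge c$ whenever $2\le s\le t\le s+c\ell_s$.*

*(b) With $\varepsilon_L$ having the same properties as in Theorem 2,*

$$1-T\le\limsup_{t\to\infty}q_t\le q_*+\varepsilon_L.$$

*(c) If $L=\infty$, then for all $2\le s<t$,*

$$c\,\frac st\le C_{t,s}\le Ks\Big(\frac st\Big)^{c}.$$

Expanding Eq. (5) gives $q_*=1-T+O((1-T)^2)$. For $L=\infty$, the two bounds in (b) thus agree to first order at the transition. They fix the critical exponent and the amplitude of $\limsup_t q_t$ for every attention rule.

Part (c) is aging, in the form known as weak ergodicity breaking [16]. The overlap with any fixed token tends to zero, yet $C_{2s,s}$ stays bounded below as $s\to\infty$. The correlation time grows with the age of the text, and no stationary regime is reached.

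The next theorem shows that this order is chaotic.

**Theorem 4.** *Let $H=0$ and $T<1$, and consider two continuations of the first $n$ tokens. For every $L$, all admissible weights and all $t>n$,*

$$0\le O_t\le K\ell_n^2\,e^{-c(u_t-u_n)}.\tag{6}$$

*If the two continuations have the same attention weights, as they do in the limit for dot-product scores, then also*

$$q_t-K\ell_n^{-1}e^{K(u_t-u_n)}\le O_t\le q_t.\tag{7}$$

The value $q_t$ is the overlap of two tokens drawn from an identical context. For large $\ell_n$ and equal weights, the continuations keep this overlap while $u_t-u_n\le c\log\ell_n$. They are nearly orthogonal once $u_t-u_n\ge K\log\ell_n$, although each remains ordered by Theorem 3. In terms of tokens, the horizon is as follows.

| Context | Aligned while | Orthogonal once |
|---|---|---|
| Window $L$, with $n\ge L$ | $t-n\le cL\log L$ | $t-n\ge KL\log L$ |
| Unbounded | $t\le n^{1+c}$ | $t\ge n^{1+K}$ |

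This gives a quantitative form, near saturation, to the observation of [6] that dynamics can carry memory past the window. The common text leaves the window after $L$ steps. It continues to determine the direction of the output for a time longer by a factor of order $\log L$, and no longer.

The proof of Eq. (6) compares three propagators. The linear response decays exponentially, because the ordered state keeps producing nonlinear components while its norm stays bounded. The response to sampling noise is at most polynomial in $\ell_n$, again because norms are bounded. Hölder's inequality places the predictable part of the state between the two.

## 5 Conclusion

We have derived the mean-field equations of a sampled attention layer near saturation and analyzed them at long times. With independent random output weights and bounded scores, convergence at long contexts ends exactly at the de Almeida–Thouless line. At zero bias the phase beyond it is ordered and chaotic, and it ages when the context is unbounded. A long context thus produces glassy behavior in a network whose one-token version has none.

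The results have several limits. They concern one layer without residual or feed-forward blocks, and except in Theorem 1(c) the width tends to infinity before time. For $H>0$ we prove nonconvergence beyond the line, but not aging or chaos. Unclipped Gaussian scores [10] and scores that grow with the context fall outside (A3). Memory is measured by overlaps, and we make no claim about total variation distance.

A natural next step is to correlate some output features with the value features, as in [6]. This would place the low-dimensional attractors found there inside the disordered background studied here, and would show how many features they can tolerate.

## References

[1] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[2] D. Sherrington and S. Kirkpatrick. Solvable model of a spin-glass. *Phys. Rev. Lett.* 35, 1975.

[3] J. R. L. de Almeida and D. J. Thouless. Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *J. Phys. A* 11, 1978.

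[4] D. J. Amit, H. Gutfreund and H. Sompolinsky. Statistical mechanics of neural networks near saturation. *Ann. Phys.* 173, 1987.

[5] H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.

[6] Á. Poc-López and M. Aguilera. Dynamical mean-field theory of self-attention neural networks. arXiv:2406.07247, 2024.

[7] K. Blumer, D.-C. Juan, J. Kleinberg, R. Kumar, C. Rashtchian and A. Tomkins. Asymptotic behavior of transformers. arXiv:2610.19358, 2026.

[8] J. D. Mireles James. From low-dimensional chaos to high-dimensional dynamics in self-attention systems. arXiv:2611.29951, 2026.

[9] T. D. Jones. Chaos and bifurcations in continuous language-model feedback. arXiv:2610.31692, 2026.

[10] M. Sakai, R. Karakida and M. Imaizumi. Infinite-width limit of a single attention layer: analysis via tensor programs. *NeurIPS*, 2025.

[11] A. Cowsik, T. Nebabu, X.-L. Qi and S. Ganguli. Geometric dynamics of signal propagation predict trainability of transformers. arXiv:2403.02579, 2024.

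[12] A. Crisanti and H. Sompolinsky. Dynamics of spin systems with randomly asymmetric bonds: Ising spins and Glauber dynamics. *Phys. Rev. A* 37, 1988.

[13] M. Aguilera, M. Igarashi and H. Shimazaki. Nonequilibrium thermodynamics of the asymmetric Sherrington–Kirkpatrick model. *Nat. Commun.* 14, 2023.

[14] H. Sompolinsky, A. Crisanti and H.-J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.* 61, 1988.

[15] B. Cessac. Occurrence of chaos and AT line in random neural networks. *Europhys. Lett.* 26, 1994.

[16] J.-P. Bouchaud. Weak ergodicity breaking and aging in disordered systems. *J. Phys. I France* 2, 1992.

[17] G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Relat. Fields* 102, 1995.

[18] O. Moynot and M. Samuelides. Large deviations and mean-field theory for asymmetric random recurrent neural networks. *Probab. Theory Relat. Fields* 123, 2002.

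[19] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.* 325, 2014.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

[22] T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *J. Amer. Statist. Assoc.* 117, 2022.

## A Appendix. Derivation of the mean-field equations.

We prove Theorem 1. For part (a) we allow each $p_{t,\cdot}$ to be any probability vector on $\{1,\dots,t\}$ determined by $x_1,\dots,x_t$. By listing several branches in one sequence, this covers two continuations. It also covers extra draws of a token that are never attended to. Given the weights and the main run, two extra draws at times $t,s$ are independent with means $m_t,m_s$. By Hoeffding's inequality their overlap is $m_t\cdot m_s/N+O(\sqrt{\log N/N})$ with probability at least $1-N^{-3}$. It therefore suffices to treat overlaps of tokens.

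**Averaging over the output weights.** We use the factorization over rows familiar from asymmetric networks [17, 18]. For $\sigma\in\{\pm1\}^t$, let

$$Q_t(\sigma)=\frac12\,\mathbb E_w\prod_{s<t}\frac{1+\sigma_{s+1}\tanh(\beta w\cdot A_s)}2,$$

where $w$ is uniform on $\{\pm1\}^M$ and the $A_s$ are held fixed. The measures $Q_t$ are consistent, and the symmetry $w\mapsto-w$ gives $Q_t(-\sigma)=Q_t(\sigma)$.

Condition on $x_1,\dots,x_t$. This fixes $A_1,\dots,A_t$, and the likelihood of $W^o$ is a product over its rows. By Bayes' rule the rows remain independent. Hence the spins $x_{i,t+1}$ are conditionally independent, and a spin with past $\sigma$ takes the value $\pm1$ with probability $Q_{t+1}(\sigma,\pm1)/Q_t(\sigma)$.

For $\varphi:\{\pm1\}^t\to[-1,1]$, write $\boldsymbol\varphi$ for the vector with entries $\varphi(x_{i,1},\dots,x_{i,t})$.

**Lemma 1.** *Let $\Theta$ be deterministic $N\times N$ matrices with $\|\Theta\|=O(1)$. For fixed $t$, uniformly over odd $\varphi,\varphi'$, we have in probability*

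$$\frac{\boldsymbol\varphi^\top\Theta\boldsymbol\varphi'}N-\frac{\operatorname{tr}\Theta}N\,\mathbb E_{Q_t}[\varphi\varphi']\to0,\qquad\Big\|\frac{(W^v)^\top\boldsymbol\varphi}{\sqrt{NM}}\Big\|_4\to0.$$

*Proof.* Uniformity follows from convergence on a basis, since the space of functions has fixed dimension. We use induction on $t$.

For odd functions of $t+1$ spins, write $\boldsymbol\varphi=\bar{\boldsymbol\varphi}+\xi$ and $\boldsymbol\varphi'=\bar{\boldsymbol\varphi}'+\xi'$. The bar denotes conditional expectation under $Q_{t+1}$ given the first $t$ spins. The functions $\bar\varphi,\bar\varphi'$ are random, but they are odd and bounded by 1, so the induction hypothesis applies to them. Given the past, the pairs $(\xi_i,\xi_i')$ are independent, centered and bounded by 2.

The two mixed terms in $\boldsymbol\varphi^\top\Theta\boldsymbol\varphi'/N$ are centered, with conditional variance $O(\|\Theta\|^2/N)$. The term $\xi^\top\Theta\xi'/N$ has conditional variance $O(\|\Theta\|_F^2/N^2)=O(1/N)$. Its conditional mean is $N^{-1}\sum_i\Theta_{ii}\,\nu(x_{i,1},\dots,x_{i,t})$, where $\nu$ is the conditional covariance of $\varphi$ and $\varphi'$.

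The function $\nu$ is even, so it is the product of the odd functions $\sigma_1$ and $\sigma_1\nu$. Apply the induction hypothesis to $\Theta$ and to its diagonal part. Since $\mathbb E_{Q_t}[\bar\varphi\bar\varphi'+\nu]=\mathbb E_{Q_{t+1}}[\varphi\varphi']$, the first claim follows.

The second claim follows from the triangle inequality and

$$\mathbb E\big\|(NM)^{-1/2}(W^v)^\top\xi\big\|_4^4\le48/M.$$

For $t=1$, the vector $\boldsymbol\varphi$ is a multiple of $x_1$, and the same variance and fourth-moment bounds apply directly. ∎

**Parts (a) and (b).** Write $\hat C_{t,s}=x_t\cdot x_s/N$. Apply Lemma 1 to coordinate functions with $\Theta=W^v(W^v)^\top/M$, which has trace $N$. Apply it also with $\Theta=ff^\top$, where $f=W^v\mathbf 1/M$ has bounded norm. This gives

$$A_t\cdot A_s=H^2+\sum_{j,k}p_{t,j}p_{s,k}\hat C_{j,k}+o(1),\qquad\|A_t\|_4=o(1).$$

With $\Theta=I$, the lemma gives $\hat C_{1,t+1}=o(1)$ and, for $t\neq s$,

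$$\hat C_{t+1,s+1}=\mathbb E_w[\tanh(\beta w\cdot A_t)\tanh(\beta w\cdot A_s)]+o(1).$$

Replace the entries of $w$ one at a time by standard Gaussians. The first three moments agree, so the total error is $O(\|A_t\|_4^4+\|A_s\|_4^4)$. Thus $\hat C$ satisfies Eq. (4) up to $o(1)$.

By Gaussian interpolation, the expectations in Eq. (4) are Lipschitz functions of the covariance. Induction on time now gives (a). Lemma 1 with $\Theta=\Theta_{t,s}$ gives the limit of the scores, and another induction on time gives the rest of (b).

**Part (c).** Put $\epsilon=\sqrt{t\log N/N}$, which we may assume is small. Including branches and extra draws, there are $k=O(t)$ tokens. Sample them as

$$x_{i,s+1}=\operatorname{sign}(\beta W_i^o\cdot A_s-\zeta_{i,s}),$$

where the $\tanh\zeta_{i,s}$ are independent and uniform on $(-1,1)$.

We use Gaussian conditioning, as in [19]. Given $x_1$ and $\zeta$, each vector to which $(W^v)^\top$ or $W^o$ is applied is determined by earlier products. Orthonormalize these vectors in order, separately for each matrix, adding a new direction whenever a vector depends linearly on the earlier ones. The products with the resulting bases form independent standard Gaussian matrices of sizes $M\times k$ and $N\times k$, independent of $(x_1,\zeta)$.

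The following standard estimates [20] hold with probability $1-K/N$. The singular values of the first matrix lie in $\sqrt M\,[1-K\epsilon,1+K\epsilon]$, and the image of $\mathbf 1/\sqrt M$ under its transpose has norm at most $K\epsilon\sqrt M$. The formula above for $A_t\cdot A_s$ therefore holds with error $K\epsilon$.

Let $g_i$ be the rows of the second matrix. Then $W^o_i\cdot A_s=g_i\cdot\tilde A_s$, where the vectors $\tilde A_s\in\mathbb R^k$ have the same Gram matrix as the $A_s$. Each spin is thus the sign of a linear form in $(g_i,\zeta_i,x_{i,1})$, and these vectors are independent and identically distributed over $i$. Products of two such signs form a class of VC dimension $O(k)$. By the VC inequality, their empirical means are uniformly within $K\epsilon$ of their expectations. Hence $\hat C$ satisfies Eq. (4) with error $K\epsilon$.

Let $E_t$ be the largest overlap error among tokens whose time index, within their own branch, is at most $t$. Then

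$$E_{t+1}\le K\epsilon+K\max_{s\le t}\sum_jp_{s,j}E_j,$$

where the maximum also runs over branches. Eq. (11) below, with $\lambda=2K/\kappa$, gives $E_{t+1}\le2K\epsilon e^{\lambda u_t}$ by induction. ∎

## B Appendix. Representation of the solution by trees.

We represent Eq. (4) by vectors with nonnegative coordinates. The construction adapts the Hermite expansions used for compositional kernels [21, 22].

**Coefficients.** We have $\beta\operatorname{sech}^2(\beta y)=\int\cos(\omega y)\,\mu(d\omega)$, where $\mu$ has the positive density $\omega/(2\beta\sinh(\pi\omega/2\beta))$. For odd $k$, define

$$b_k(r)=\frac1{\sqrt{k!}}\int\omega^{k-1}e^{-r^2\omega^2/2}\mu(d\omega),\qquad\chi=b_1.$$

Each $b_k$ is positive, continuous and decreasing on $[0,\infty)$. Also $\chi(r)=\beta(1-\Phi(r^2))$, so $\chi(0)=\beta$. Sums involving $b_k$ run over odd $k$.

The Gaussian mean of the $k$-th derivative of $\tanh(\beta\,\cdot)$ at variance $r^2$ is $(-1)^{(k-1)/2}\sqrt{k!}\,b_k(r)$ for odd $k$, and zero for even $k$. For centered Gaussians $h,h'$ with standard deviations $r,r'$ and covariance $\Gamma$, Mehler's formula therefore gives

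$$\mathbb E[\tanh(\beta h)\tanh(\beta h')]=\sum_kb_k(r)b_k(r')\Gamma^k.$$

Applying the formula on the diagonal to $\tanh(\beta\,\cdot)$ and to its derivative, we get

$$\sum_kb_k(r)^2r^{2k}=\Phi(r^2)\le\beta^2r^2,\qquad\sum_kk\,b_k(r)^2r^{2k-2}=\beta^2\mathbb E\operatorname{sech}^4(\beta rz)\le\beta^2.\tag{8}$$

**Trees.** Consider finite ordered rooted trees whose internal vertices have an odd number of children and whose leaves carry labels in $\{0,1,2,\dots\}$. Take these trees as an orthonormal basis of a real Hilbert space. Let $\eta_j$ be the tree consisting of one leaf labelled $j$.

For odd $k$, let $[a_1,\dots,a_k]$ be the multilinear extension of attaching $k$ trees to a new root. Then

$$\langle[a_1,\dots,a_k],[a'_1,\dots,a'_k]\rangle=\prod_i\langle a_i,a'_i\rangle.$$

Brackets of different lengths are orthogonal to each other and to every $\eta_j$. Set $X_1=\eta_1$, $Y_1=0$, and

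$$\begin{aligned}a_t&=H\eta_0+\sum_sp_{t,s}X_s,&r_t&=\|a_t\|,\\ Y_{t+1}&=\sum_kb_k(r_t)\,[\underbrace{a_t,\dots,a_t}_k],&X_{t+1}&=Y_{t+1}+\sqrt{1-\Phi(r_t^2)}\;\eta_{t+1}.\end{aligned}\tag{9}$$

By induction, $\langle X_t,X_s\rangle=C_{t,s}$, $\langle a_t,a_s\rangle=\Gamma_{t,s}$ and $\|Y_t\|^2=q_t$. For $t\ne s$ we also have $\langle Y_t,Y_s\rangle=C_{t,s}$. All these vectors have nonnegative coordinates, and $0<r_t^2\le1+H^2$.

Let $P_n$ be the projection onto the trees whose labels are all at most $n$. It satisfies $P_n[a_1,\dots,a_k]=[P_na_1,\dots,P_na_k]$, and $P_nX_s=X_s$ for $s\le n$. A second continuation is represented by using a disjoint set of labels after time $n$. Hence

$$O_t=\langle P_nX_t,P_nX'_t\rangle.\tag{10}$$

If the two arrays of weights coincide, then $P_nX_t=P_nX_t'$.

**Lemma 2.** *Admissible weights satisfy the following bounds for $\lambda>0$ and $1\le n\le t$:*

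$$\sum_sp_{t,s}\,e^{-\lambda(u_t-u_{s-1})}\le\frac1{\kappa\lambda},\tag{11}$$

$$\sum_{s\le n}p_{t,s}\,e^{(u_n-u_{s-1})/2}\le\frac4{\kappa^2}\sum_{s\le n}p_{t,s},\tag{12}$$

$$\sum_{s\le n}p_{t,s}\le\frac4{\kappa^2}\,e^{-(u_t-u_n)/2}.\tag{13}$$

*If $0\le f_s\le F$ and $0\le t'-t\le\delta\ell_t$ with $\delta\le1$, then*

$$\sum_sp_{t',s}f_s\ge\frac{\kappa^2}2\Big(\sum_sp_{t,s}f_s-\frac{\delta F}\kappa\Big).\tag{14}$$

*Proof.* Eq. (11) follows from $u_t-u_{t-j}\ge j/\ell_t$ and $\sum_{j\ge1}e^{-\lambda j/\ell_t}\le\ell_t/\lambda$.

If $s$ is the $i$-th oldest token in the window at time $n$, then

$$u_n-u_{s-1}\le\sum_{j=i}^{\ell_n}\frac1j\le1+\log(\ell_n/i).$$

The uniform mean of $e^{(u_n-u_{s-1})/2}$ over that window is thus at most $2\sqrt e<4$. This function decreases in $s$, so the bound also holds over any final segment of the window. The tokens $s\le n$ visible at time $t$ form such a segment, and their weights differ by a factor of at most $\kappa^{-2}$. This proves Eq. (12). Its case $n=t$ and Markov's inequality give Eq. (13).

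Between times $t$ and $t'$, at most $\delta\ell_t$ tokens leave the window. Those that remain have $p_{t',s}\ge\kappa/(2\ell_t)\ge\kappa^2p_{t,s}/2$. This proves Eq. (14). ∎

By Eq. (13), the attention paid to any fixed initial segment tends to zero.

**Response to sampling noise.** Fix $n$, write $P=P_n$, and put

$$R_{t,s}=\langle Pa_t,Pa_s\rangle,\qquad D_{t,s}=\langle(1-P)a_t,(1-P)a_s\rangle,\qquad g^1_{t,s}=\sum_kk\,b_k(r_t)b_k(r_s)R_{t,s}^{k-1}.$$

Both $R$ and $D$ are nonnegative, $R+D=\Gamma$, and $D_{t,t}\le1$. For a nonnegative array $g$ and $t,t'\ge n+1$, define

$$Z_0[g](t,t')=\pi_0(t)\pi_0(t'),\qquad\text{where }\pi_0(t)=\sum_{s\le n+1}p_{t,s},$$

$$Z_{m+1}[g](t,t')=\sum_{s,s'>n+1}p_{t,s}\,p_{t',s'}\,g_{s-1,s'-1}\,Z_m[g](s-1,s'-1).$$

**Lemma 3.** *For every $t\ge n+1$, we have $\sum_mZ_m[g^1](t,t)\le K\ell_n^2$.*

*Proof.* Expand

$$D_{t,t'}=\sum_{s,s'}p_{t,s}p_{t',s'}\langle(1-P)X_s,(1-P)X_{s'}\rangle.$$

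All terms are nonnegative. For $s,s'>n+1$, Eq. (9) and the inequality $(R+D)^k-R^k\ge kR^{k-1}D$ show that the inner product is at least $g^1_{s-1,s'-1}D_{s-1,s'-1}$. For $s=s'=n+1$ it is at least $1-\Phi(1+H^2)>0$, because of the leaf $\eta_{n+1}$.

If $\pi_0(t)>0$, then token $n+1$ is visible at time $t$, and $\pi_0(t)\le\ell_{n+1}/(\kappa\ell_t)$. Hence $p_{t,n+1}\ge\kappa^2\pi_0(t)/(2\ell_n)$. It follows that

$$D_{t,t'}\ge c\,\ell_n^{-2}\,\pi_0(t)\pi_0(t')+\sum_{s,s'>n+1}p_{t,s}p_{t',s'}\,g^1_{s-1,s'-1}D_{s-1,s'-1}.$$

Iterate this inequality and use $D_{t,t}\le1$. ∎

## C Appendix. Location of the transition.

We prove Theorem 2. Since $\tanh(y)/y$ decreases on $(0,\infty)$, the ratio $\Phi(R)/R$ decreases strictly from $\beta^2$. Thus $\Phi(H^2+q)/q$ is strictly decreasing. The fixed-point equation in Eq. (5) has at most one positive solution, and $\Phi(H^2+q)<q$ for $q>q_*$. Zero is a solution only when $H=0$.

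Put $r_*^2=H^2+q_*$. If $H=0$ and $\beta\le1$, then $q_*=0$ and $\Lambda=\beta^2\le1$. If $H=0$ and $\beta>1$, then $q_*>0$, and Eq. (8) gives $\Lambda>\Phi(q_*)/q_*=1$. This proves the last assertion of the theorem.

**An upper bound at every temperature.** The bias, the single leaves and the brackets in $a_t$ are mutually orthogonal. By Eq. (3) and convexity,

$$r_t^2\le H^2+\frac1{\kappa\ell_t}+\sum_sp_{t,s}q_s.$$

Let $\bar q=\limsup q_t$ and $\bar r=\limsup r_t$. Then $\bar r^2\le H^2+(\kappa L)^{-1}+\bar q$ and $\bar q=\Phi(\bar r^2)$. By continuity of $\Phi$,

$$\bar q\le q_*+o(1),\qquad\bar r\le r_*+o(1)\qquad(L\to\infty).\tag{15}$$

The errors are uniform in the weights and vanish for $L=\infty$.

**Part (a).** If $q_*=0$, Eq. (15) and the Cauchy–Schwarz inequality suffice. Otherwise we use a convexity argument like the one for the TAP iteration in [19]. Let $\underline q=\liminf_{t,s\to\infty}\langle Y_t,Y_s\rangle$. Nonnegativity and Eq. (13) give $\liminf\Gamma_{t,s}\ge H^2+\underline q$. Since the $b_k$ decrease, Fatou's lemma gives

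$$\underline q\ge\sum_kb_k(\bar r)^2(H^2+\underline q)^k.$$

Take any sequence of admissible arrays with $L\to\infty$ or $L=\infty$, and let $y$ be a limit point of their values $\underline q$. By Eq. (15) and Fatou's lemma, $0\le y\le q_*$ and

$$y\ge F(y):=\sum_kb_k(r_*)^2(H^2+y)^k.$$

The function $F$ is strictly convex on $[0,q_*]$. By Eq. (8), $F(q_*)=q_*$ and $F'(q_*)=\Lambda\le1$. Hence $F(y)>y$ for $y<q_*$, which forces $y=q_*$.

Together with $\langle Y_t,Y_s\rangle\le\sqrt{q_tq_s}$ and Eq. (15), this proves the claims for $q$ and $C$. The same argument applied to $\langle Y_t,Y'_s\rangle$ proves the claim for $O$.

**Part (b).** Suppose that $\limsup_{t,s}\|Y_t-Y_s\|<\epsilon$ and $(\kappa L)^{-1}<\epsilon^2$. We derive a contradiction when $\epsilon$ is small in terms of $\beta$ and $H$.

By Eq. (13), we can choose $n$ so that, for all $t\ge n$,

$$\|Y_t-Y_n\|\le\epsilon,\qquad\|a_t-H\eta_0-Y_n\|\le3\epsilon.$$

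Since $q_{n+1}=\Phi(r_n^2)$, it follows that $q_n=\Phi(H^2+q_n)+O(\epsilon)$. Thus $q_n$ is within $o_\epsilon(1)$ of a solution $q_0$ of the fixed-point equation. Put $r_0^2=H^2+q_0$. Then

$$\sum_kk\,b_k(r_0)^2r_0^{2k-2}>1.$$

Indeed, the sum equals $\Lambda$ if $q_0=q_*$. The only other case is $H=q_0=0$, where it equals $\beta^2>1$.

The projection $P_n$ fixes $H\eta_0+Y_n$. Hence $r_t=r_0+o_\epsilon(1)$ and $R_{t,s}=r_0^2+o_\epsilon(1)$ for all $t,s\ge n$. Keeping finitely many terms of the series for $g^1$, we obtain $g^1_{t,s}\ge g$ for a constant $g>1$ once $\epsilon$ is small.

Define $\pi_{m+1}(t)=\sum_{s>n+1}p_{t,s}\pi_m(s-1)$. Induction on $t$ gives $\sum_m\pi_m(t)=1$. Eq. (13) and induction on $m$ give $\pi_m(t)\to0$ as $t\to\infty$. Lemma 3 gives $\sum_mg^m\pi_m(t)^2\le K\ell_n^2$. By Cauchy–Schwarz,

$$1\le\sum_{m<m_0}\pi_m(t)+\Big(K\ell_n^2\sum_{m\ge m_0}g^{-m}\Big)^{1/2}.$$

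Letting $t\to\infty$ and then $m_0\to\infty$ gives a contradiction. Since $\|Y_t-Y_s\|^2=q_t+q_s-2C_{t,s}$ for $t\neq s$, part (b) follows. ∎

## D Appendix. Order below the critical temperature.

From now on $H=0$ and $\beta>1$, so $r_t\le1$ and $r_1=1$. Let $J$ be the isometry $Ja=[a]$.

For a nonnegative vector $a$ with $\|a\|\le1$ and for $\rho\in(0,1)$, put $\psi=\sum_{m\ge0}\rho^mJ^ma$. Then $\|\psi\|\le(1-\rho)^{-1}$, and $\langle\psi,Ja'\rangle\ge\rho\langle\psi,a'\rangle$ for nonnegative $a'$. By Eq. (9),

$$\langle\psi,X_{s+1}\rangle\ge\rho\,\chi(r_s)\,\langle\psi,a_s\rangle.\tag{16}$$

**Lemma 4.** *We have $r_t\ge c$ for all $t$. Moreover, there is $\delta_0\in(0,1]$, depending only on $\beta,B$, such that $\langle a_t,a_{t'}\rangle\ge c$ whenever $0\le t'-t\le\delta_0\ell_t$.*

*Proof.* Since $\chi(0)>1$, we can choose $r_0,\rho\in(0,1)$ with $g:=\rho\chi(r_0)>1$. Suppose that $r_t<r_0$, and let $n<t$ be the last index with $r_n\ge r_0$. Build $\psi$ from $a=a_n$ and put $\varphi_s=\langle\psi,a_s\rangle$. Then $\varphi_n\ge r_0^2$.

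Apply Eq. (14) with $f_s=\langle\psi,X_s\rangle$ and $\delta=\kappa(1-\rho)r_0^2/2$. It gives

$$\varphi_s\ge c_0:=\kappa^2r_0^2/4\qquad(n\le s\le n+\delta\ell_n).$$

By Eq. (16), the tokens $j=n+1,\dots,n+1+\lfloor\delta\ell_n\rfloor$ have $f_j\ge c_1:=\rho\chi(1)c_0$. For $n+\delta\ell_n<s\le t$ there are two cases.

* Suppose $\sum_{j\le n+1}p_{s,j}\le1-1/g$. Every token with $n+1<j\le s$ has $r_{j-1}<r_0$, and so $f_j\ge g\varphi_{j-1}$. Hence $\varphi_s\ge\min_{n<s'<s}\varphi_{s'}$.
* Otherwise, $2\ell_n/(\kappa\ell_s)>1-1/g$, and all the tokens $n+1,\dots,s$ are visible at time $s$. Hence $\varphi_s\ge c_1\kappa\delta\ell_n/\ell_s\ge c_2$ for a constant $c_2>0$.

By induction, $\varphi_t\ge\min(c_0,c_2)$. Since $r_t\ge(1-\rho)\varphi_t$, the first claim follows. The second follows from the first and Eq. (14) with $f_s=\langle a_t,X_s\rangle$. ∎

**Proof of Theorem 3, except for the upper bound in (c).** Eq. (9) gives

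$$\langle Y_{t+1},Y_{s+1}\rangle\ge\chi(1)^2\langle a_t,a_s\rangle.$$

Together with Lemma 4, this proves (a). If $L=\infty$ and $t\ge s$, then $a_t\ge\kappa^2(s/t)a_s$ coordinatewise. This gives the lower bound in (c).

The upper bound in (b) is Eq. (15). For the lower bound, suppose that $\limsup q_t<1-T$. Since $\chi(r_s)=\beta(1-q_{s+1})$, we can choose $\rho<1$ and $g>1$ with $\rho\chi(r_s)\ge g$ for all large $s$.

Build $\psi$ from $a=\eta_1$ and put $f_s=\langle\psi,X_s\rangle$. By Eq. (16), every $f_s$ is positive, and $f_{s+1}\ge g\sum_jp_{s,j}f_j$ for large $s$. In particular $\inf_sf_s>0$. Eq. (13) now gives $\liminf f_s\ge g\liminf f_s$, which is impossible because $f$ is bounded. ∎

## E Appendix. Decay of the linear response.

A *path of length $m$ from $t$* is a sequence of tokens $t\ge s_0>s_1>\dots>s_m\ge1$. Its weight is

$$p_{t,s_0}\prod_{i<m}\chi(r_{s_i-1})\,p_{s_i-1,s_{i+1}}.$$

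Let $V_m(t,s)$ be the total weight of the paths with $s_m=s$. For $n\le t$, let $G_m(t,n)$ be the total weight of the paths whose first token in $\{1,\dots,n\}$ is $s_m$. Put $V=\sum_mV_m$ and $G=\sum_mG_m$.

Fix $\lambda=2\beta/\kappa$. Eq. (11), the bound $\chi\le\beta$ and induction on $m$ give

$$\sum_sV_m(t,s)\,e^{-\lambda(u_t-u_s)}\le2^{-m},\qquad G_m(t,n)\le2^{-m}e^{\lambda(u_t-u_n)}.\tag{17}$$

**Lemma 5.** *For all $t\ge n\ge1$, we have $G(t,n)\le Ke^{-c(u_t-u_n)}$.*

*Proof.* **Step 1: a square-summability bound.** Put $z_1=\eta_1$ and $z_s=X_s-\chi(r_{s-1})Ja_{s-1}$ for $s\ge2$. These vectors are nonnegative and supported on trees whose root does not have exactly one child. Iterating Eq. (9) gives

$$a_t=\sum_mJ^m\sum_sV_m(t,s)\,z_s,$$

and the terms with different $m$ are orthogonal.

Let $\delta=\delta_0/4$. Suppose that $2\le s\le s'$ and $u_{s'}-u_s\le\delta$. Then $s'-s\le\delta\ell_{s'}\le\delta(2\ell_{s-1}+s'-s)$, so $s'-s\le\delta_0\ell_{s-1}$. The cubic term of Eq. (9) and Lemma 4 give

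$$\langle z_s,z_{s'}\rangle\ge b_3(1)^2\langle a_{s-1},a_{s'-1}\rangle^3\ge c.$$

For $k\ge0$, define

$$I_k=\{2\le s\le t:\ k\delta\le u_t-u_s<(k+1)\delta\},\qquad w_{k,m}=\sum_{s\in I_k}V_m(t,s),\qquad w_k=\sum_mw_{k,m}.$$

Expand $\|a_t\|^2\le1$ and keep only the pairs $s,s'$ in the same block. This gives $\sum_{k,m}w_{k,m}^2\le K$.

By Eq. (17), $w_{k,m}\le2^{-m}e^{\lambda(k+1)\delta}$. The terms with $m>K(k+1)$ therefore sum to at most $2^{-k}$. Applying Cauchy–Schwarz to the remaining terms, we obtain

$$\sum_k\frac{w_k^2}{k+1}\le K.\tag{18}$$

**Step 2: a small response within bounded time.** Let $k_0$ be a large integer, and suppose that $u_t-u_n\ge k_0\delta$. For $1\le k\le k_0$, let $n_k$ be the largest index with $u_t-u_{n_k}\ge k\delta$. Then $n\le n_k<t$.

Decomposing according to the last step of a path gives

$$G(t,n_k)=G_0(t,n_k)+\sum_{s>n_k}V(t,s)\,\chi(r_{s-1})\,G_0(s-1,n_k).$$

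The tokens $s>n_k$ are those in $I_0,\dots,I_{k-1}$. By Eq. (13),

$$G(t,n_k)\le Ke^{-k\delta/2}+K\sum_{i<k}w_i\,e^{-(k-i)\delta/2}.$$

Eq. (18) and Cauchy–Schwarz now give

$$\sum_{k=1}^{k_0}\frac{G(t,n_k)}k\le K+K\sum_{i<k_0}\frac{w_i}{i+1}\le K\sqrt{1+\log k_0},$$

with $K$ independent of $k_0$. The harmonic sum grows like $\log k_0$. We can therefore fix $k_0$, depending only on $\beta,B$, so that some $n'=n_k$ satisfies

$$G(t,n')\le\frac{\kappa^2}{8\beta},\qquad u_t-u_{n'}\le\Delta_0:=k_0\delta+1.$$

**Step 3: iteration.** Put $c_0=\min(1/2,\Delta_0^{-1}\log2)$ and $K_0=4e^{\lambda\Delta_0}$. We show by induction on $t$ that $G(t,n)\le K_0e^{-c_0(u_t-u_n)}$. If $u_t-u_n<k_0\delta$, this follows from Eq. (17).

Otherwise, take $n'$ from Step 2 and cut each path at its first token $s\le n'$. The remaining parts have total weight 1 if $s\le n$, and $\chi(r_{s-1})G(s-1,n)$ if $s>n$. In both cases this is at most $\beta K_0e^{-c_0(u_{s-1}-u_n)}$. Applying Eq. (12) to the step that crosses $n'$, we get

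$$G(t,n)\le G(t,n')\,\frac{4\beta}{\kappa^2}\,K_0e^{-c_0(u_{n'}-u_n)}\le\frac12K_0e^{-c_0(u_{n'}-u_n)}\le K_0e^{-c_0(u_t-u_n)}.$$

This completes the induction. ∎

## F Appendix. The memory horizon.

Fix $n$ and use the notation $P,R,D,g^1,Z_m$ of Appendix B.

**Loss of memory.** Define linear operators

$$U_ta=\sum_kb_k(r_t)\,[\underbrace{Pa_t,\dots,Pa_t}_{k-1},a].$$

For $t\ge n$ we have $PX_{t+1}=U_tPa_t$. Moreover,

$$\langle U_ta,U_sa'\rangle=g_{t,s}\langle a,a'\rangle,\qquad g_{t,s}:=\sum_kb_k(r_t)b_k(r_s)R_{t,s}^{k-1}.$$

Since $R_{t,s}\le r_tr_s$, Eq. (8) and Cauchy–Schwarz give $g_{t,s}\le\beta^2$.

For $t\ge n+1$, write $Pa_t=\sum_ma_t^{(m)}$, where

$$a^{(0)}_t=\sum_{s\le n+1}p_{t,s}PX_s,\qquad a_t^{(m+1)}=\sum_{s>n+1}p_{t,s}\,U_{s-1}a^{(m)}_{s-1}.$$

Induction on $m$ gives $\langle a^{(m)}_t,a^{(m)}_{t'}\rangle\le Z_m[g](t,t')$.

Let $g^0_{t,s}=\chi(r_t)\chi(r_s)$, and write $g_{t,s}=g_{t,s}^0(1+y)$. Then $0\le y\le y_*:=\beta^2/\chi(1)^2$. Every nonlinear term has $k\ge3$, so $g^1_{t,s}\ge g^0_{t,s}(1+3y)$.

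Choose $\theta\in(0,1)$ with $1+y_*\le(1+3y_*)^{1-\theta}$. By concavity, the same inequality holds on all of $[0,y_*]$. Hence, entry by entry,

$$g\le(g^0)^\theta(g^1)^{1-\theta}.$$

The quantity $Z_m[g](t,t)$ is a sum, with nonnegative coefficients, of products of $m$ entries of $g$. Also $Z_m[g^0](t,t)=G_m(t,n+1)^2$. Hölder's inequality and Lemma 3 therefore give

$$\|a_t^{(m)}\|^2\le Z_m[g^0](t,t)^\theta\,Z_m[g^1](t,t)^{1-\theta}\le K\ell_n^2\,G_m(t,n+1)^{2\theta}.$$

Put $\Delta=u_t-u_{n+1}$. Lemma 5 and Eq. (17) give

$$G_m(t,n+1)\le\min(Ke^{-c\Delta},\,2^{-m}e^{\lambda\Delta}).$$

Using the first bound for $m\le(\lambda+c)\Delta/\log2$ and the second for larger $m$, we get $\sum_mG_m(t,n+1)^\theta\le K(1+\Delta)e^{-c\theta\Delta}$. We also have $\|PX_{t+1}\|\le\beta\|Pa_t\|$, and the increments of $u$ are at most 1. After adjusting the constants,

$$\|P_nX_t\|\le K\ell_n\,e^{-c(u_t-u_n)}\qquad(t>n).\tag{19}$$

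The case $t=n+1$ follows directly from $\|X_t\|=1$.

Applying Eq. (19) to both continuations in Eq. (10) proves Eq. (6). For $t>s$ we have $C_{t,s}=\langle P_sX_t,X_s\rangle\le\|P_sX_t\|$. When $L=\infty$, we also have $u_t-u_s\ge\log(t/2s)$. This proves the upper bound in Theorem 3(c).

**Persistence of memory.** Let $d_t=\|(1-P)a_t\|$, so that $d_n=0$. By Eq. (8),

$$\|(1-P)Y_{t+1}\|^2=\sum_kb_k(r_t)^2\big(r_t^{2k}-R_{t,t}^k\big)\le\beta^2d_t^2.$$

Separating the single leaves in $(1-P)a_t$ gives, for $t\ge n$,

$$d_t\le(\kappa\ell_n)^{-1/2}+\beta\sum_{s>n}p_{t,s}\,d_{s-1}.$$

Eq. (11) with $\lambda=2\beta/\kappa$ yields $d_t\le2(\kappa\ell_n)^{-1/2}e^{\lambda(u_t-u_n)}$ by induction.

If the two arrays of weights coincide, Eq. (10) gives, for $t>n$,

$$O_t=\|PY_t\|^2=q_t-\|(1-P)Y_t\|^2.$$

The last term is at most $\beta^2d_{t-1}^2$. This proves Eq. (7) and completes the proofs of Theorems 3 and 4. ∎
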